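# Run–Memory Trade-offs for Compressed Sensing Shadow Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed sensing shadow tomography (CSST) reconstructs $M$ Fourier $s$-sparse Pauli signals of an unknown $n$-qubit Lindbladian from $\widetilde O(s)$ experimental runs, each ending in a destructive measurement. We determine the quantum resources needed to do better, allowing arbitrary mid-evolution measurements, feedback and control. Let $\nu=\min\{M,n\}$, fix the accuracy and the Pauli weight, and let $n$ be at least logarithmic in the number of timesteps. If runs are processed jointly in batches of at most $K$, the optimal number of runs is $\widetilde\Theta(\min\{s,\sqrt{\nu s}+\nu s/K\})$. For $M\ge n$, CSST is therefore optimal until about $n$ complete copies of the experiment are processed together. If instead the experimenter has $q$ qubits of persistent quantum memory and unlimited classical memory, then $\widetilde\Omega(\min\{s,\sqrt{\nu s}+\nu s/q\})$ runs are necessary. This is tight up to logarithms and a factor $n$ in the memory. The lower bounds hold for time-independent Lindbladians, exactly sparse signals and commuting single-qubit observables. They follow from an information inequality based on reverse hypercontractivity.

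## I. Introduction

Recording how a quantum system evolves usually means starting it over many times. A measurement at one time spoils the state for later times, so each point of a time series is paid for with fresh runs.

Let $\rho(t)=e^{t\mathcal L}(\rho_0)$, with $\rho_0$ and $\mathcal L$ unknown. The task is to estimate the signals $S_{ij}=\operatorname{Tr}(O_i\rho(t_j))$ of $M$ low-weight Pauli strings at $N$ timesteps. Barreto and Lidar [1] showed that when each signal has at most $s$ nonzero Fourier or cosine coefficients, classical shadows at $\widetilde O(s)$ random times suffice. They note that they prove no matching lower bound.

Counting parameters does not supply one, because a run need not end at its first measurement. It can be probed weakly at many times, measured jointly with other runs, or coupled to a quantum memory that outlives it. We ask how much of these resources it takes to beat CSST.

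Write $\nu=\min\{M,n\}$. Fix the Pauli weight and a small accuracy, and assume $n\ge C\log N$. Tildes hide factors polylogarithmic in $M$ and $N$. If runs are processed jointly in batches of at most $K$, we prove that the optimal number of runs is

$$
R^*_{\rm width}(K)=\widetilde\Theta\Big(\min\Big\{s,\ \sqrt{\nu s}+\frac{\nu s}{K}\Big\}\Big).\tag{1}
$$

For $s\gg\nu$ there are three regimes. Up to $K\approx\nu$, nothing improves on CSST. The cost then falls as $1/K$. At $K\approx\sqrt{\nu s}$ it reaches a floor that no protocol can cross.

A small memory that is never reset can correlate arbitrarily many runs, so Eq. (1) does not describe it. For $q$ qubits of such memory and unlimited classical memory, we prove

$$
\widetilde\Omega\Big(\min\Big\{s,\sqrt{\nu s}+\frac{\nu s}{q}\Big\}\Big)\le R^*_{\rm mem}(q)\le\widetilde O\Big(\min\Big\{s,\sqrt{\nu s}+\frac{n\nu s}{q}\Big\}\Big).\tag{2}
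$$

Up to factors polynomial in $n$, the cost is $\sqrt s+s/q$. Since $s$ may be exponential in $n$, this trade-off extends to memories exponentially larger than the system. Taking $s=N$ gives both results with no sparsity assumption.

The lower bounds are the main contribution. We construct a Lindbladian that repeatedly tests whether its own state has been disturbed, and erases the run if it has. A run that survives has revealed information only through an average of *amplitudes*. We show that such averages carry little information unless many runs contribute to them coherently.

Section II reviews earlier work and defines the model. Section III gives the protocol, Section IV proves the lower bounds, and Section V concludes. Two supporting lemmas are proved in the appendices.

## II. Background

### A. Prior work

#### 1. Shadow tomography and gentle measurement

Many observables of one state can be estimated from few copies [2,3]. For arbitrary known observables, polylogarithmically many copies suffice in any dimension [4,5]. These results do not apply across time in our setting, because the Heisenberg-picture observables are unknown and the evolution cannot be reversed.

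Aaronson and Rothblum [6] connected gentle measurement with differential privacy. Sinha [7] estimates $m$ observables by successive noisy collective measurements on $\widetilde O(\sqrt m)$ copies. Chen, O'Donnell, Pelecanos and Wright [8] obtain online rates $O(\sqrt m)$ and $O(\sqrt n\log m)$ at fixed accuracy.

Our upper bound applies these ideas along the time axis. For few observables and unrestricted $K$, its square-root scaling is essentially Sinha's. Its classical ingredients are the exponential mechanism and multiplicative weights [9,10]. Related square-root laws occur for private release of marginals [11] and for the lifetime of quantum reference frames [12].

#### 2. Time-resolved methods

Both CSST [1] and the tomography of parametrized states [13] use fresh copies at each sampled time. Gradient estimation gives square-root savings when the inverse of the preparation circuit is available [14]. Recent work also studies observable dynamics in digital simulation [15], and the value of coherence within a run for multi-time correlators [16]. We know of no earlier lower bound for our task in terms of the quantum resources shared between runs.

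#### 3. Learning with bounded quantum memory

The memory lower bounds for Pauli shadow tomography [17] concern memories of at most about $n$ qubits. The bounds of Refs. [18,19] restrict classical memory as well. From Ref. [19] we borrow the device of replacing a memory by the maximally mixed state. Reverse hypercontractivity has been used for converses in classical information theory [20].

### B. Signal model and protocols

Take $t_j=j$ for $j=0,\dots,N-1$, with $N\ge2$. Fix either the discrete Fourier transform (DFT) or the orthonormal DCT-II. A signal $\mathbf s_i=(S_{ij})_j$ is *$s$-sparse* if its transform has at most $s$ nonzero entries, where $1\le s\le N$.

A protocol is given at most $M$ Pauli strings of weight at most $w$, and is promised that their signals are $s$-sparse. It has *accuracy $\epsilon$* if, with probability at least $2/3$,

$$
\operatorname{RMSE}(\mathbf s_i,\widehat{\mathbf s}_i)=N^{-1/2}\|\mathbf s_i-\widehat{\mathbf s}_i\|_2\le\epsilon\quad\text{for all }i .
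$$

Complexities are worst case over the observables, $\rho_0$ and $\mathcal L$.

**Definition II.1 (Runs, width and memory).** A *run* provides an $n$-qubit register in state $\rho_0$ and the right to evolve it under $\mathcal L$ for total time at most $N$. The protocol may pause evolutions at any times and apply any adaptively chosen instrument to all its registers and ancillas. Classical memory and computation are free.

- It has *width $K$* if its runs fall into consecutive batches of at most $K$, with only classical information passing between batches.
- It has *memory $q$* if, just before each new run, it holds at most $q$ qubits, including unfinished runs.

We assume finitely many steps, each with finitely many outcomes. No bound below depends on these numbers. CSST has width $1$.

## III. Estimation with reusable runs

### A. Method overview

We use two known results.

**Theorem III.1 (Shadows [2] and compressed sensing [21]; see also [1, Sec. III]).** Let $0<\varepsilon\le1$.

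(a) Local classical shadows of $b=O(3^w\varepsilon^{-2}\log 2M)$ copies of a state estimate all $M$ observables to error $\varepsilon$ with probability at least $0.99$.

(b) There are an absolute constant $c_2\ge1$ and a list of $m=O(s\log^2(2s)\log N)$ timesteps with the following property. From its values at those times, each with error at most $\varepsilon$, any $s$-sparse signal is recovered by $\ell_1$ minimization to RMSE $c_2\varepsilon$.

Put $\varepsilon=\epsilon/(3c_2)$. One batch of our protocol proceeds as follows.

1. Start $k$ *cells* of $b$ runs each, and evolve them in parallel.
2. At each of $m'$ sampled times, apply the shadow measurement to every cell coherently. Read out only a randomized summary of the $k$ results.
3. Let the same cells continue to the next sampled time.

### B. Disturbance caused by a stable readout

After attaching a fresh ancilla, the measurement on a cell is projective, say $\{\Pi_x\}$. Call a classical channel $P(y|\mathbf x)$, where $\mathbf x=(x_1,\dots,x_k)$, *$h$-stable* if

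$$
\sum_y\sqrt{P(y|\mathbf x)P(y|\mathbf x')}\ge1-h
$$

whenever $\mathbf x$ and $\mathbf x'$ differ in one entry. Implement it by the Kraus operators

$$
V_y=\sum_{\mathbf x}\sqrt{P(y|\mathbf x)}\ \Pi_{x_1}\otimes\cdots\otimes\Pi_{x_k},
$$

and then discard the ancillas. The outcome has the same law as if every cell had been measured and $P$ applied to the results.

**Lemma III.1.** For any joint state of the cells, an $h$-stable readout, averaged over its outcome, changes each cell's reduced state by at most $4h$ in trace norm.

*Proof.* Consider the first cell. Let $\rho_{\mathbf z}\succeq0$ be its unnormalized state given outcomes $\mathbf z$ on the other cells, so its reduced state is $\sum_{\mathbf z}\rho_{\mathbf z}$. The readout replaces $\rho_{\mathbf z}$ by

$$
\sum_{x,x'}\langle v_x,v_{x'}\rangle\,\Pi_x\rho_{\mathbf z}\Pi_{x'},\qquad v_x=\sqrt{P(\cdot|x,\mathbf z)} .
$$

Fix $x_0$ and put $w_x=v_x-v_{x_0}$. Then $\|w_x\|^2\le2h$ and

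$$
\langle v_x,v_{x'}\rangle-1=\langle w_x,w_{x'}\rangle-\tfrac12\|w_x\|^2-\tfrac12\|w_{x'}\|^2 .
$$

With $G_y=\sum_xw_x(y)\Pi_x$, the change is $\sum_y(G_y\rho_{\mathbf z}G_y-\frac12\{G_y^2,\rho_{\mathbf z}\})$. Since $\sum_yG_y^2\preceq2hI$, its trace norm is at most $4h\operatorname{Tr}\rho_{\mathbf z}$. Sum over $\mathbf z$. ∎

### C. A stable readout at a single timestep

Call a cell *good* if all its estimates are within $\varepsilon$ of the values $\operatorname{Tr}(O_i\rho)$ in the undisturbed state $\rho$. Set

$$
J=\min\{M,\lceil3n/\varepsilon^2\rceil\},\qquad\Gamma=\ln(60JM/\varepsilon).
$$

**Lemma III.2.** There is a $(2J\Gamma^2/k^2)$-stable channel that, whenever at least $3k/4$ cells are good, returns all $M$ values to error $3\varepsilon$ with probability at least $0.95$.

*Proof.* The channel makes at most $J$ adaptive selections, each among at most $3M/\varepsilon$ options. Every option has a score that changes by at most $1$ when one cell changes. It is selected with probability proportional to $e^{\beta\cdot\text{score}}$, where $\beta=4\Gamma/k$.

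Consider one selection on two neighboring inputs. Let $X\in[-\beta,\beta]$ be $\beta$ times the change in score, and put $\psi(z)=\ln\mathbb Ee^{zX}$ under the first input. The overlap of the two distributions is $\exp(\psi(\frac12)-\frac12\psi(1))$. This is at least $e^{-\beta^2/8}$, because $\psi''\le\beta^2$. These lower bounds multiply over adaptive selections, which proves stability.

With probability at least $1-J(3M/\varepsilon)e^{-\Gamma}=0.95$, every selected score exceeds the maximum score minus $k/4$. Assume this event.

*Case $J=M$.* For each $i$, select a point of $\varepsilon\mathbb Z\cap[-1,1]$. Its score is the number of cells whose $i$th estimate is within $2\varepsilon$ of it. Some point scores at least $3k/4$, so the selected point scores more than $k/2$. It is therefore within $2\varepsilon$ of a good cell's estimate, and within $3\varepsilon$ of the truth.

*Case $J<M$.* Maintain a state $\sigma$, initially $I/2^n$. The option "stop" has score $k/2$ and outputs the values $\operatorname{Tr}O_i\sigma$. The option $(i,\pm)$ scores the number of cells whose estimate $\hat o_i$ satisfies $\pm(\hat o_i-\operatorname{Tr}O_i\sigma)>2\varepsilon$.

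If "stop" is selected, all scores are below $3k/4$, so all errors are at most $3\varepsilon$. If $(i,\pm)$ is selected, its score exceeds $k/4$, so $\pm\operatorname{Tr}O_i(\rho-\sigma)>\varepsilon$. Replace $\sigma$ by the state proportional to $\exp(\ln\sigma\pm\varepsilon O_i)$. By the Golden–Thompson inequality and Hoeffding's lemma, $D(\rho\|\sigma)$ drops by at least $\varepsilon^2/2$. It starts at no more than $n\ln2$, so the channel stops within $J$ selections. ∎

### D. End-to-end guarantee

Take $k=\lceil20\Gamma\sqrt{Jm'}\rceil$. The evolution acts separately on each cell and contracts trace distance. By Lemma III.1, each cell's reduced state stays within $8m'J\Gamma^2/k^2\le0.02$ of its undisturbed state in trace norm.

At any sampled time, each cell is therefore bad with probability at most $0.02$. By Markov's inequality and Lemma III.2, the readout at that time fails with probability at most $0.08+0.05$. Entrywise medians over $O(\log2m)$ independent repetitions give error $3\varepsilon$ at all $m$ times with probability at least $2/3$. Theorem III.1(b) then gives accuracy $\epsilon$.

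Let $A=21b\Gamma$, so that a batch has at most $A\sqrt{Jm'}$ runs. If $K\ge A\sqrt J$, choose $m'=\min\{m,\lfloor K^2/(A^2J)\rfloor\}$ and use $\lceil m/m'\rceil$ batches per repetition. Otherwise, or whenever it is cheaper, use CSST. We have proved the following.

**Theorem III.2 (Upper bound).** For every $K\ge1$ there is a protocol of width $K$ and accuracy $\epsilon$ that uses

$$
O\Big(\min\Big\{bm,\ A\sqrt{Jm}+\frac{A^2Jm}{K}\Big\}\log2m\Big)
$$

runs. With $K=\lfloor q/n\rfloor+1$, it has memory $q$.

The argument works for any cell measurement. Ref. [5] supplies one for arbitrary observables of norm at most $1$, with $b=O(\varepsilon^{-2}\log^22M)$. The theorem thus extends to such observables when $K\ge b$.

## IV. How many runs are necessary?

Throughout this section, $\epsilon\le1/100$ and $n\ge C\ln(N/\epsilon)$ for a large absolute constant $C$. Consider a protocol of accuracy $\epsilon$ with at most $R$ runs. We may assume $R\le s/\epsilon^2$, since otherwise the bound in Theorem IV.1 already holds.

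### A. A self-testing Lindbladian

The first ingredient embeds $\Omega(s)$ free parameters in a sparse signal. It is proved in Appendix A.

**Lemma IV.1.** There are an integer $L$ with $2^{-14}s\le L\le s$, a map $\lambda:\mathbb Z_N\to\{1,\dots,L\}$, and a distribution $\kappa$ on $\mathbb Z_N$ with the following properties. Each level set of $\lambda$ consists of at most two intervals of $\{0,\dots,N-1\}$. For every $\mu\in\mathbb R^L$, the signal

$$
(\mathcal G\mu)_j=\mathbb E_{\xi\sim\kappa}\,\mu_{\lambda(j+\xi)}
$$

is $s$-sparse in both transforms, and $\|\mathcal G\mu\|_2^2/N\ge\|\mu\|_2^2/(8L)$.

Set

$$
n_0=\lfloor n/5\rfloor,\quad D=2^{n_0},\quad\nu_0=\min\{M,n_0\},\quad d=\nu_0L,\quad W=8N(n+2),\quad Q=100WRN .
$$

For large $C$ we have $D\ge10^3Q^4$. The system has a *clock*, a *serial number* and a *tag*, of $n_0$ qubits each, and a *data* register of $\nu_0+n_0$ qubits. Other qubits are idle. The observables are $Z_1,\dots,Z_{\nu_0}$ on the data register.

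The unknown parameter is $\theta=(\theta_{il})\in\mathbb R^d$. Let $\Phi$ be the standard normal distribution function. For each *type* $l\le L$, let $p_l$ be the product distribution on $\{\pm1\}^{\nu_0+n_0}$ with

$$
\Pr(x_i=\pm1)=\Phi(\pm\theta_{il})\qquad(i\le\nu_0),
$$

and with $n_0$ uniform padding bits. Thus $x_i$ is distributed as the sign of an $\mathcal N(\theta_{il},1)$ variable. Its mean is $\mu_{il}=2\Phi(\theta_{il})-1$. Also $\max_xp_l(x)\le1/D$.

A clock value $c\in\{0,\dots,2NW-1\}$ has type $\lambda(\lfloor c/W\rfloor\bmod N)$. A *stage* is a maximal interval of clock values of one type, so each type has at most four stages.

For each clock value $c$ and serial number $z$, draw a Haar-random tag $|\chi_{c,z}\rangle\in\mathbb C^D$. For each stage $a$, of type $l$, define the *token*

$$
|\psi_{a,z}\rangle=\sum_x\sqrt{p_l(x)}\,\omega_{a,z,x}|x\rangle ,
$$

where the $\omega_{a,z,x}$ are uniform phases. All these draws are independent and are built into the device. Define a channel $\Lambda$ as follows.

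1. Measure the clock and serial number, obtaining the *label* $(c,z)$.
2. Test the tag register against $\chi_{c,z}$.
3. If $c$ ends stage $a$, test the data register against $\psi_{a,z}$ and replace it by $\psi_{a+1,z}$.
4. Write the clock value $c+1$ and the tag $\chi_{c+1,z}$.

Each test is the two-outcome projective measurement of the named state, after which the tested register is discarded. If a test fails, or the clock value is final or invalid, $\Lambda$ discards everything. It then outputs a fixed state with an invalid clock and maximally mixed data.

The generator

$$
\mathcal L=W(\Lambda-\mathrm{id})
$$

is a time-independent Lindbladian. Evolving for time $t$ amounts to a Poisson number of *calls* to $\Lambda$, with mean $Wt$.

The state $\rho_0$ is the following mixture. Draw $\xi\sim\kappa$ in $\{0,\dots,N-1\}$ and a uniform serial number. Set the clock to $W\xi+W/2$, with the matching tag and token.

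An undisturbed run passes every test. By the Poisson tail bound, at time $j$ it has $\lfloor c/W\rfloor=\xi+j$ except with probability $2e^{-W/(8N)}$. Writing $\mu_i=(\mu_{il})_l$, we obtain

$$
|S_{ij}-(\mathcal G\mu_i)_j|\le2^{-n}.\tag{3}
$$

Appendix B removes this residual and makes the signals exactly sparse.

### B. An idealized experiment

We treat width and memory together.

- For width $K$, use the protocol's own batches and set $q=r=0$.
- For memory $q\ge1$, set $K=r=\lceil q/\ln2s\rceil$, and cut the protocol into batches just before runs $K+1,2K+1,\dots$.

In both cases at most $K$ runs start in a batch, and at most $q$ qubits cross a cut. The maximum number $n_{\rm cut}$ of cuts satisfies

$$
r\,n_{\rm cut}\le R,\qquad q\,n_{\rm cut}\le R\ln2s.\tag{4}
$$

Replace evolutions by Poisson numbers of calls, and abort after $Q$ calls. The *transcript* records all classical data, including initial labels, measured labels and test results. Call a label *live* from the moment its tag is issued until that tag first passes a test. To *refuse* a call is to treat it as a failed tag test without measuring the tag.

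The idealized experiment makes four changes.

1. Serial numbers are drawn without replacement.
2. Calls whose label is not live are refused.
3. An *import* is the first successful tag test, within a batch, of a serial number created in an earlier batch. Calls that could produce more than $r$ imports in one batch are refused.
4. A token of type $l$ is issued as one half of $|\Psi_l\rangle=\sum_x\sqrt{p_l(x)}|x\rangle|x\rangle$, and the device keeps the other half. The token test measures the submitted register and the kept half against $\Psi_l$.

Under changes 1 and 2, each tag and each token is issued at most once. Each token is tested at most once.

**Lemma IV.2.** For every $\theta$, with probability at least $0.6$ over the tags and the idealized experiment, the protocol's output determines an estimate $\widehat\mu$ with $\|\widehat\mu-\mu\|_2^2\le32\epsilon^2d$.

The proof, in Appendix B, uses the tags as quantum money in the sense of Wiesner [22].

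### C. A product bound on transcripts

Fix the tags and an integer $k\ge8K$. Let $\gamma_\theta$ be the law of a $k\times d$ array with independent $\mathcal N(\theta,I_d)$ rows. Let $e$ index the batches.

**Lemma IV.3.** The transcript can be extended to a finite-valued random variable $Y$ whose law $P_\theta$ satisfies

$$
P_\theta(y)\le\pi_\theta(y)\prod_e\big(\mathbb E_{\gamma_\theta}f_{e,y}\big)^2,\tag{5}
$$

where

$$
\sum_y\pi_\theta(y)\prod_ef_{e,y}(g_e)^2\le\exp(u)\quad\text{for all }\theta\text{ and all arrays }g_1,g_2,\dots\tag{6}
$$

The functions $f_{e,y}\ge0$ are bounded and independent of $\theta$. Each $\pi_\theta(y)$ is a product of at most $v=2\nu_0R$ factors of the form $\Phi(\pm\theta_{il})$, with indices and signs determined by $y$. Finally,

$$
u=2R\ln(12L)+q\,n_{\rm cut}\ln4=O(R\ln2s).
$$

*Proof.* Say that a serial number *visits* a batch if it is created or imported there. A batch has at most $2K$ visits, so it issues at most $8K$ tokens of each type. By Eq. (4), there are at most $2R$ visits in total.

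Call a token *clean* if it is issued and accepted in the same batch. All but the last token issued in a visit are clean. Hence the set $U$ of issued tokens that are not clean has size at most $2R$.

The *pattern* of a transcript consists of $U$ and the subset of $U$ that was rejected. Index tokens by run and stage, which gives at most $4LR$ indices. The number of patterns is at most

$$
\sum_{j\le2R}\binom{4LR}{j}2^j\le(12L)^{2R}.
$$

Fix a transcript. Its probability is computed by composing completely positive maps. It can only grow when one map is replaced by a larger one in the completely positive order. We bound it in three steps.

*Step 1.* For each token in $U$, replace its test, if any, by discarding the registers and announcing the recorded result. Its kept half is now unused, so the token is a classical sample. Let $x_U$ denote the non-padding bits of these samples, and let $p_\theta(x_U)$ be their probability.

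*Step 2.* At each cut, replace the $q$ qubits by the maximally mixed state. This costs a factor $4^q$, because the identity is one of the $4^q$ terms in the Pauli twirl. No quantum register now crosses a cut. For fixed $x_U$, the expression factors over batches.

*Step 3.* Within a batch, contract the kept halves of the clean tokens. Each contributes $\sqrt{p_l(x)}$ when issued and again when accepted. The batch's factor is therefore $\|\mathbb E_{\mathbf x}\phi(\mathbf x)\|^2$. Here $\mathbf x$ lists independent samples for the clean tokens. The vector $\phi(\mathbf x)$ is the purified amplitude when each clean token is issued as $|x\rangle$ and projected onto the same $|x\rangle$ at its test. By the triangle and Cauchy–Schwarz inequalities,

$$
\|\mathbb E_{\mathbf x}\phi\|\le\mathbb E_{\text{non-padding}}\big(\mathbb E_{\text{padding}}\|\phi\|^2\big)^{1/2}.
$$

Replacing the projections by discards only increases $\|\phi\|^2$.

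These steps lead to a comparison experiment, specified by a pattern, bits $x_U$ and arrays $g_e$:

- Tokens are issued as basis states with uniform padding. Those in $U$ carry the bits $x_U$.
- Any other token, if it is the $j$th of type $l$ in batch $e$, carries the signs of the entries $(j,(i,l))$ of $g_e$.
- Token tests discard their input, and reject exactly when the pattern says so.
- The memory is replaced by the maximally mixed state at each cut.

This is a normalized experiment that does not involve $\theta$. The probability of a transcript in it is a product $\prod_eW_e(g_e)$, where $W_e$ also depends on the transcript and on $x_U$. Steps 1–3 bound the original probability of the transcript by

$$
4^{q\,n_{\rm cut}}\sum_{x_U}p_\theta(x_U)\prod_e\big(\mathbb E_{\gamma_\theta}\sqrt{W_e}\big)^2 .
$$

Append to the transcript a value $x_U$ drawn in proportion to these summands, and call the result $Y$. Put $\pi_\theta(y)=p_\theta(x_U)$ and $f_{e,y}=\sqrt{W_e}$, absorbing $2^{q\,n_{\rm cut}}$ into $f_{1,y}$. This gives Eq. (5).

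For a fixed pattern, $x_U$ and arrays, the products $\prod_eW_e(g_e)$ sum to at most $1$ over transcripts. Averaging over $x_U$ and summing over patterns gives Eq. (6). ∎

### D. An information inequality

We need two facts about standard Gaussian vectors $X,X'$ whose corresponding coordinates have correlation $\varrho$.

- *Reverse hypercontractivity* [23]. If $\varrho^2=1/2$ and $f\ge0$, then $\mathbb E\ln\mathbb E[f(X)|X']\ge\ln\|f\|_{1/2}$, where $\|f\|_p=(\mathbb Ef^p)^{1/p}$.
- *Entropy contraction*, a form of the Gaussian logarithmic Sobolev inequality [24]. If $Y\to X\to X'$ is a Markov chain, then $I(X';Y)\le\varrho^2I(X;Y)$.

**Lemma IV.4.** Suppose that Eqs. (5) and (6) hold, with $\pi_\theta$ as in Lemma IV.3. If $\theta\sim\mathcal N(0,\alpha^2I_d)$ and $k\alpha^2\ge1$, then

$$
I(\theta;Y)\le9k\alpha^2u+\alpha^2v .
$$

The coefficient of $u$ involves the number $k$ of samples in *one* batch, however many batches there are. The proof achieves this by simulating every batch from the same noisy copy of $\theta$.

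*Proof.* Let $\theta'=\theta+\eta$, where $\eta\sim\mathcal N(0,I_d/(2k))$ is independent of $(\theta,Y)$. Let $\widetilde\gamma_{\theta'}$ be the law of a $k\times d$ array with independent columns

$$
\mathcal N\Big(\theta'_{il}\mathbf 1,\ I_k-\frac{\mathbf 1\mathbf 1^T}{2k}\Big).
$$

Averaging $\widetilde\gamma_{\theta+\eta}$ over $\eta$ gives exactly $\gamma_\theta$. Define

$$
P'_{\theta'}(y)=\exp(-u)\,\pi_{\theta'}(y)\prod_e\big(\mathbb E_{\widetilde\gamma_{\theta'}}f_{e,y}\big)^2,\qquad Z_\theta(y)=\pi_\theta(y)\prod_e\mathbb E_{\gamma_\theta}f_{e,y}^2 .
$$

Average Eq. (6) over independent arrays and use Jensen's inequality. This gives $\sum_yP'_{\theta'}(y)\le1$ and $\sum_yZ_\theta(y)\le\exp(u)$.

Fix $\theta$, and draw $g\sim\widetilde\gamma_{\theta+\eta}$. Each column mean of $g$ has variance $1/k$, and has squared correlation $1/2$ with the corresponding entry of $\eta$. The deviations from the column means are independent of the means and of $\eta$. Averaging a function $f\ge0$ over these deviations does not decrease $\|f\|_{1/2}$. Reverse hypercontractivity, followed by Hölder's inequality, therefore gives

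$$
\mathbb E_\eta\ln\mathbb E_{\widetilde\gamma_{\theta+\eta}}f\ \ge\ \ln\|f\|_{1/2}\ \ge\ 3\ln\|f\|_1-2\ln\|f\|_2,\tag{7}
$$

with norms taken under $\gamma_\theta$.

The function $\Phi(z)e^{z^2/2}=(2\pi)^{-1/2}\int_0^\infty e^{zx-x^2/2}dx$ is log-convex. Hence

$$
\mathbb E_\eta\ln\pi_{\theta+\eta}(y)\ge\ln\pi_\theta(y)-\frac v{4k}.\tag{8}
$$

Combining Eqs. (5), (7) and (8), whenever $P_\theta(y)>0$ we have

$$
\mathbb E_\eta\ln P'_{\theta+\eta}(y)\ge3\ln P_\theta(y)-2\ln Z_\theta(y)-u-\frac v{4k}.
$$

Since $P'_{\theta'}$ is a subprobability distribution,

$$
I(\theta;Y|\theta')\le\mathbb E\ln\frac{P_\theta(Y)}{P'_{\theta'}(Y)}\le u+\frac v{4k}+2\,\mathbb E\ln\frac{Z_\theta(Y)}{P_\theta(Y)}\le3u+\frac v{4k}.
$$

The last step is Jensen's inequality.

The squared correlation between $\theta$ and $\theta'$ is $2k\alpha^2/(1+2k\alpha^2)$. Entropy contraction yields

$$
I(\theta;Y|\theta')=I(\theta;Y)-I(\theta';Y)\ge\frac{I(\theta;Y)}{1+2k\alpha^2}.
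$$

The claim follows from $1+2k\alpha^2\le3k\alpha^2$. ∎

### E. End-to-end lower bound and the trade-offs

Take $\alpha=100\epsilon\le1$ and $\theta\sim\mathcal N(0,\alpha^2I_d)$. By Lemma IV.2 and averaging, we can fix tags for which the event $\|\widehat\mu-\mu\|_2^2\le32\epsilon^2d$ has probability at least $0.6$.

The coordinates of $\mu$ are independent, with densities at most $1/(2\alpha)$. A ball of squared radius $32\epsilon^2d$ in $\mathbb R^d$ has volume at most $(24\epsilon)^d$. If $Y$ were independent of $\theta$, the event would thus have probability at most $0.12^d\le\exp(-2d)$. Data processing for relative entropy gives

$$
I(\theta;Y)\ge1.2\,d-\ln2\ge d/2 .
$$

Apply Lemmas IV.3 and IV.4 with $k=\max\{8K,\lceil\alpha^{-2}\rceil\}$. Since $d=\Omega(\nu s)$,

$$
\nu s=O\big(R\,[(1+K\epsilon^2)\ln2s+\nu\epsilon^2]\big).
$$

In the memory case, $K\ln2s\le q+\ln2s$. This proves our main result.

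**Theorem IV.1 (Lower bounds).** There are absolute constants $c,C>0$ with the following property. Let $\epsilon\le1/100$, $n\ge C\ln(N/\epsilon)$ and $\nu=\min\{M,n\}$. There is a family of at most $M$ single-qubit $Z$ observables for which every protocol of accuracy $\epsilon$ needs

$$
R\ge\frac{c\,\nu s}{\epsilon^2(\nu+K\ln2s)+\ln2s}\quad\text{runs if it has width }K,
$$

$$
R\ge\frac{c\,\nu s}{\epsilon^2(\nu+q)+\ln2s}\quad\text{runs if it has memory }q .
$$

This holds under the promise that $\mathcal L$ is time independent and every signal is exactly $s$-sparse.

Every protocol with $R$ runs has width $R$. At fixed $\epsilon$, the first bound therefore also gives $R=\widetilde\Omega(\min\{s,\sqrt{\nu s}\})$ without any restriction. Combining these three bounds with Theorem III.2 proves Eqs. (1) and (2).

Theorem IV.1 also settles the dependence on $\epsilon$ when resources are small. Suppose that $\nu\ge\epsilon^{-2}\ln2s$, and that either $K\le\nu/\ln2s$ or $q\le\nu$. Then $R=\Omega(s/\epsilon^2)$. At fixed Pauli weight, this matches the shot count of Ref. [1] up to logarithms.

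## V. Conclusion

For $M\ge n$ observables and black-box Markovian dynamics, the shot count of CSST is optimal up to logarithms in a much larger class of protocols than the one it was designed for. Weak monitoring, feedback, and a quantum memory as large as the system give no further worst-case gain. Savings begin when about $n$ runs are processed jointly, and they end at $\widetilde\Theta(\sqrt{ns})$ runs when $s\ge n$.

Several questions remain open. The two sides of Eq. (2) differ by a factor $n$ in the memory, and our bounds do not match in $\epsilon$ for large width. The protocol needs the observables in advance, and its readout for $J<M$ takes time exponential in $n$. The hard Lindbladian is nonlocal and has rate $O(nN)$ per timestep, so the theorem does not exclude better protocols for local or closed dynamics.

## Appendix A: Construction of the sparse signals

We prove Lemma IV.1. Put $B=\lceil s/2\rceil$, $L=\max\{1,\lfloor B/4096\rfloor\}$ and $\tau=\lfloor N/(2L)\rfloor\ge N/(4L)$. For $0\le j<N$, define

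$$
\lambda(j)=\min\Big\{L,\ 1+\Big\lfloor\frac{\min(j,N-1-j)}\tau\Big\rfloor\Big\},\qquad\kappa(j)=\frac1{NB}\Big|\sum_{h=0}^{B-1}e^{2\pi ihj/N}\Big|^2 .
$$

Let $f(j)=\mu_{\lambda(j)}$. It is symmetric under $j\mapsto N-1-j$, and the Fejér kernel $\kappa$ contains only the frequencies $|h|<B$. Hence $\mathcal G\mu$ is a combination of the functions $\cos(2\pi h(j+\frac12)/N)$ with $0\le h<B$. It has at most $B$ nonzero DCT-II coefficients and at most $2B-1\le s$ nonzero DFT coefficients.

If $L=1$, then $\mathcal G\mu$ is constant and the norm bound is immediate. Otherwise $B\ge4096L$ and $\tau\ge1024$. The function $f$ is constant on cyclic arcs of length at least $\tau$. Writing $|\xi|$ for cyclic distance from $0$ and summing over the ends of these arcs gives

$$
\|f(\cdot+\xi)-f\|_2^2\le4\min\{1,|\xi|/\tau\}\,\|f\|_2^2 .
$$

From $\kappa(\xi)\le N/(4B|\xi|^2)$ we get $\Pr(|\xi|>\tau/32)\le32N/(B\tau)\le1/32$. Thus $\mathbb E\min\{1,|\xi|/\tau\}\le1/16$, and Jensen's inequality gives $\|\mathcal G\mu-f\|_2\le\frac12\|f\|_2$.

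Each type occupies at least $2\tau$ positions. Therefore

$$
\|\mathcal G\mu\|_2^2\ge\tfrac14\|f\|_2^2\ge\tfrac\tau2\|\mu\|_2^2\ge\frac{N}{8L}\|\mu\|_2^2 .\qquad∎
$$

## Appendix B: Reduction to the idealized experiment

We prove Lemma IV.2.

### 1. Exact sparsity

Reserve a second range of $2NW$ clock values. On this range, the serial register stores a triple $(i,j_0,\pm)$. The channel $\Lambda$ advances the clock and resets the data to the maximally mixed state, with one exception: data qubit $i$ is set to $\pm1$ when the new clock value has $\lfloor c/W\rfloor=j_0$. This part of $\Lambda$ involves no parameters, tags or phases, and the idealized experiment leaves it unchanged.

Start this clock at $W/2$, with data prepared by the same rule. The resulting signal matrix is $\pm T_{ij_0}$, where $T_{ij_0}$ is supported on row $i$ and is entrywise within $2^{-n}$ of the matrix unit at $(i,j_0)$.

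The linear map taking matrix units to the $T_{ij_0}$ is within $N2^{-n}\le1/2$ of the identity, in the operator norm induced by the entrywise $\ell_1$ norm. Every matrix of $\ell_1$ norm at most $1/2$ is therefore the signal of a mixture of these states.

Put $\zeta=2\nu_0N2^{-n}$. By Eq. (3), some such mixture $\rho_1$ has signals $\frac{1-\zeta}\zeta(\mathcal G\mu_i-\mathbf s_i)$. The initial state $(1-\zeta)\rho_0+\zeta\rho_1$ then has the exactly sparse signals $(1-\zeta)\mathcal G\mu_i$.

The protocol succeeds on this instance with probability at least $2/3$, for every choice of tags and phases. Since $\zeta\le\epsilon$, a successful output is within RMSE $2\epsilon$ of each $\mathcal G\mu_i$. Project it onto the range of $\mathcal G$ and invert. Lemma IV.1 gives $\|\widehat\mu-\mu\|_2^2\le32\epsilon^2d$.

Returning to the initial state $\rho_0$ loses at most $R\zeta\le0.01$ in success probability. Aborting after $Q$ calls loses at most $0.01$, by Markov's inequality.

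### 2. Changes 1–3

Serial numbers collide with probability at most $R^2/D$. Call it a *violation* if a tag passes at a call that changes 2 and 3 would refuse.

A failed test is dominated, in the completely positive order, by a refusal. So along any history without a collision or violation, the unnormalized state in the original experiment is dominated by the state under changes 1–3. It therefore suffices to bound, under changes 1–3, the sum over calls of the probability that the call is refused although its tag would have passed.

Under these changes a tag is unused until it is issued, and is issued at most once. We may regard the issued tags, in order, as at most $2Q$ independent Haar-random vectors. There are three cases.

*The tag has not been issued.* It is independent of the submitted register. The total contribution is at most $Q/D$.

*The tag has already passed.* Fix its issue number, the call at which it passed, and the present call. There are at most $2Q^3$ choices. Condition on all other tags and on the phases. Replace the failed tests of this tag by discards. At the two chosen calls, store the submitted registers and defer their tests to the end.

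The result is a trace-nonincreasing map, independent of the tag, from one copy of it to two registers. The optimal average fidelity for cloning one Haar-random state into two is $2/(D+1)$ [25]. The total contribution is at most $4Q^3/D$.

*The call would be import number $r+1$.* Then $r+1$ distinct tags issued before some cut all pass after it. Fix the cut, their issue numbers and the calls. There are at most $Q(2Q^2)^{r+1}$ choices. Modify the tests of these tags as in the previous case. Also replace the memory at the cut by the maximally mixed state, at a cost of $4^q$.

Let $\chi$ be the joint density matrix of these tags, and let $h$ range over classical histories at the cut. The remaining probability has the form

$$
\mathbb E\sum_h\operatorname{Tr}(E_h\chi)\operatorname{Tr}(\sigma_h\chi),\qquad E_h,\sigma_h\succeq0,\quad\sum_hE_h\preceq I,\quad\operatorname{Tr}\sigma_h\le1 .
$$

The second moment of one Haar-random state is at most $2I/(D(D+1))$ as an operator. This expression is thus at most $(2/D)^{r+1}$, and the total contribution is at most $Q\,4^q(4Q^2/D)^{r+1}$. Our choices give $4Q^2\le\sqrt D$ and $4^q\le D^{r/2}$, so this is at most $4Q^3/D$.

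Altogether, changes 1–3 lose at most $10Q^3/D\le0.01$.

### 3. Change 4

Each token now has its own independent phases, and is issued and tested at most once. For a fixed transcript, everything other than this issue and test defines a completely positive map $\mathcal E$ from the issued register to the tested one. Averaging over the token's phases gives

$$
\mathbb E_\omega\langle\psi|\mathcal E(|\psi\rangle\langle\psi|)|\psi\rangle=\sum_{x,x'}p_l(x)p_l(x')\langle x|\mathcal E(|x\rangle\langle x'|)|x'\rangle+\sum_{x\ne x'}p_l(x)p_l(x')\langle x'|\mathcal E(|x\rangle\langle x|)|x'\rangle .
$$

This equals the acceptance probability when half of $\Psi_l$ is issued and the test uses the POVM element $|\Psi_l\rangle\langle\Psi_l|+\Delta$, where

$$
\Delta=\sum_{x\ne x'}p_l(x')\,|x'\rangle\langle x'|\otimes|x\rangle\langle x|\ \preceq\ \frac1D\big(I-|\Psi_l\rangle\langle\Psi_l|\big).
$$

The phase-averaged token equals the reduced state of $\Psi_l$. So the probabilities also agree when the token is rejected or never tested. We can therefore replace the tokens one at a time without changing the law of the transcript. Dropping $\Delta$ from every test loses at most $Q/D\le0.01$.

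The success probability in the idealized experiment is at least $2/3-0.04>0.6$. ∎
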